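# How far the optimality of the Westfall–Young procedure extends without subset-pivotality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under block-independence and sparsity, the Westfall–Young threshold is known to approach an oracle threshold, provided that permutation preserves the joint law of the null $p$-values. We study $m$ two-sample Wilcoxon tests on $n$ continuous observations when only the null marginals agree between the samples. We retain sparsity and $B$ independent blocks of size at most $k=o(\sqrt B)$. For equal sample sizes, the procedure is asymptotically valid and equivalent to the oracle if $\log m\,\{\log(kn)\log\log(kn)\}^2=o(n)$. When $\log m=o(n)$ and $\log k/\log n\to\infty$, this is sharp up to the iterated logarithm: the family-wise error rate can tend to one if $\log m\,(\log k)^2/n\to\infty$. For unequal sample sizes $n_1,n_2$ of the same order, and under the first growth condition, the effective level is distorted by a factor of at most $7k^\kappa$ on the scale $-\log(1-\text{level})$, where $\kappa=|\sqrt{n_1}-\sqrt{n_2}|/(\sqrt{n_1}+\sqrt{n_2})$. This exponent is attained in both directions.

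## 1. Introduction

We consider the comparison of two populations in many dependent coordinates. The permutation procedure of Westfall and Young [17] controls the family-wise error rate (FWER) while adapting to the dependence. Meinshausen, Maathuis and Bühlmann [12] proved that it does so optimally. If the tests form many independent blocks and few hypotheses are false, its threshold is asymptotically as large as that of an oracle who knows the joint law of the null $p$-values.

Their assumption (B1) requires this joint law to be unchanged by a random permutation of the labels. They state that (B1) holds whenever each $p$-value uses only its own coordinate and the labels. This is correct in their location-shift model, but not when the hypotheses constrain only the marginals. A group of genes, for example, can have the same marginal distributions in cases and controls and yet be co-regulated differently.

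In this paper we ask how far their result extends once (B1) is removed. The difficulty lies within the blocks. Permutation calibrates each Wilcoxon test exactly, and the blocks remain independent. What can be misjudged is the effective number of tests in a block, which lies between one and the block size $k$.

For equal sample sizes, we show that this number is judged correctly up to a boundary near
$$\log m\,(\log k)^2=n .$$
Beyond the boundary we construct two populations with identical marginals and identical correlation matrices for which the FWER tends to one. For unequal sample sizes the procedure can fail well inside the boundary, and we find the exact power of $k$ by which it can fail. The precise assumptions are in Section 3.

### 1.1. Related work

Huang et al. [10] and Calian et al. [1] pointed out that marginal hypotheses do not justify permuting whole observations; see also Westfall and Troendle [16]. The protective effect of equal sample sizes in fixed dimension goes back to Romano [15] and, for multiple testing, to Pollard and van der Laan [13]. Chung and Romano [5] give modified permutation tests that are asymptotically valid in fixed dimension. Clarke and Hall [6] give conditions under which dependence has no effect at extreme thresholds. We allow correlations to approach one, so that it does have an effect.

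For growing dimension, the closest results are Gaussian approximations for bounded sums with unrestricted covariance. The optimal bounds of Chernozhukov et al. [4] and He and Cheng [9] vanish when $\log m=o(n^{1/3})$. The relative bounds in Chernozhukov and Chetverikov [2] and in [9] require $\log B=o(n^{1/3})$ for events of probability $1/B$, however small the blocks are. Our Lemma 3 goes beyond this range. For coordinates with a common law, it shows that the non-Gaussian correction is a single factor that does not involve the dependence. Like [4, 9], its proof uses log-concavity and a Fisher information bound.

## 2. The oracle and the permutation threshold

### 2.1. Preliminaries and notation

We observe independent samples of sizes $n_1$ and $n_2$ from two laws on $\mathbb R^m$ with continuous marginals. Put $n=n_1+n_2$ and $\lambda=n_1/n$. Observation $X^{(i)}$ has label $y_i\in\{1,2\}$. Hypothesis $H_j$ says that the $j$th marginals agree, and $I$ is the set of true hypotheses. The centered Wilcoxon statistic is
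$$T_j=\sum_{i:y_i=1}\ \sum_{i':y_{i'}=2}\bigl(1\{X^{(i)}_j>X^{(i')}_j\}-\tfrac12\bigr).$$
Let $c(t)$ be the null probability that $|T_j|\ge t$. The $p$-value is $p_j=c(|T_j|)$, and $\mathcal S_n$ is the set of its possible values.

### 2.2. The two thresholds

Let $F(s)=P(\min_{j\in I}p_j\le s)$, and let $P^*$ refer to a uniform permutation of the labels, given the data. As in [12], the oracle and Westfall–Young thresholds at level $\alpha\in(0,1)$ are
$$c_{m,n}(\alpha)=\max\{s\in\mathcal S_n:F(s)\le\alpha\},\qquad
\hat c=\max\Bigl\{s\in\mathcal S_n:P^*\bigl(\min_{j\le m}p_j\le s\bigr)\le\alpha\Bigr\},$$
with $\max\varnothing=0$. The procedure rejects $H_j$ if $p_j\le\hat c$. We call $F(\hat c)$ its effective level.

## 3. Limits of optimality

Limits are taken as $m\to\infty$ with $\alpha$ fixed. The sample sizes and both laws may depend on $m$.

### 3.1. Assumptions

- **(A1)** The coordinates are partitioned into blocks $A_1,\dots,A_B$, each meeting $I$. In each population, the vectors $(X_j:j\in A_b\cap I)$, $b\le B$, are independent.
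- **(A2)** $m-|I|=o(B)$.
- **(A3)** $k=\max_b|A_b|=o(\sqrt B)$.
- **(A4)** $(K\log K)^2\log m=o(n)$, where $K=\log(2kn)$.

The first three are the structural assumptions of [12], with (A1) stated for the observations. Their marginal assumptions (B2) and (B3) hold automatically here. We assume no relation between the copulas of the two populations.

### 3.2. Examples

Both examples have $B$ independent, identically distributed blocks of size $k$. All marginals are uniform, so all hypotheses are true. Each block of each observation has its own latent uniform variable $U_0$.

*Example 1.* Call $(0,\frac12)$ the active half in population 1, and $(\frac12,1)$ the active half in population 2. Start from $k'\le k$ copies of $U_0$. If $U_0$ is in the active half, replace each copy independently, with probability $\omega$, by a fresh uniform draw from that half. Complete the block by repeating its first coordinate. The populations are mirror images under $u\mapsto1-u$, so their correlation matrices agree.

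*Example 2.* In one population all $k$ coordinates equal $U_0$. In the other, each is independently replaced, with probability $\omega$, by a fresh uniform draw from $(0,1)$.

### 3.3. Equal sample sizes

**Theorem 1.** *Assume (A1)–(A4) and $n_1=n_2$. Then the FWER tends to $\alpha$, and $F(\hat c)\to\alpha$ in probability. In particular, for $0<\delta<\min(\alpha,1-\alpha)$,*
$$P\{c_{m,n}(\alpha-\delta)\le\hat c\le c_{m,n}(\alpha+\delta)\}\to1 .$$

**Theorem 2.** *Let $n_1=n_2$ and $m=Bk$. Assume (A3), $\log m=o(n)$, $\log k/\log n\to\infty$ and*
$$\log m\,(\log k)^2/n\to\infty .$$
*Then $k'$ and $\omega$ in Example 1 can be chosen so that the FWER tends to one for every $\alpha\in(0,1)$.*

When $\log k/\log n\to\infty$, assumption (A4) reads $\log m\,(\log k\,\log\log k)^2=o(n)$. The two growth conditions then differ only by the factor $(\log\log k)^2$. If $k$ is a small fixed power of $m$, the boundary is at $\log m=n^{1/3+o(1)}$. If $k$ is at most polynomial in $n$, Theorem 1 allows $\log m=o\{n/(\log n\,\log\log n)^2\}$.

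The failure in Theorem 2 is a loss of error control. With unequal samples the threshold can also be too small.

### 3.4. Unequal sample sizes

Define
$$\Delta=\frac{\log\{1-F(\hat c)\}}{\log(1-\alpha)},\qquad
\kappa=\frac{|\sqrt{n_1}-\sqrt{n_2}|}{\sqrt{n_1}+\sqrt{n_2}} .$$
When both levels are small, $\Delta$ is close to the ratio of the effective level to the nominal one.

**Theorem 3.** *Assume (A3), (A4) and $\lambda\to\lambda_0\in(0,1)$.*

*(i) Under (A1) and (A2), $P\{(7k^\kappa)^{-1}\le\Delta\le7k^\kappa\}\to1$, and the FWER is at most $1-(1-\alpha)^{7k^\kappa}+o(1)$.*

*(ii) Let $\lambda_0\ne\frac12$, $m=Bk$ and $k\to\infty$. There are a constant $C$ and two versions of Example 2 with the following properties. In the first, $P\{\Delta\ge k^\kappa(\log k)^{-C}\}\to1$ and the FWER tends to one. In the second, $P\{\Delta\le k^{-\kappa}(\log k)^{C}\}\to1$ and*
$$P\{\hat c\ge c_{m,n}(\alpha-\delta)\}\to0\quad\text{for every }\delta\in(0,\alpha).$$

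Thus the conclusion of Theorem 1 in [12] can fail when all its assumptions except (B1) hold. Allocation ratios of $1:4$ and $1:9$ give $\kappa=1/3$ and $\kappa=1/2$.

## 4. Discussion

For Wilcoxon tests, equal sample sizes can replace (B1) over a wide range, and the block size determines where that range ends. Unequal sample sizes cost a power of $k$ in the worst case. That power is smaller than one, which is the worst-case power for the Bonferroni correction.

Two logarithmic gaps remain: the iterated logarithm between Theorems 1 and 2, and the factor $(\log k)^C$ in Theorem 3. The entropy corrections of [4, 9] remove a logarithm of similar origin to the first, but we have not adapted them to our setting. We have also not treated other tests or data with ties.

## 5. Proofs

### 5.1. Additional notation

Constants $c,C>0$ may change between lines and may depend on $\lambda_0=\lim\lambda$. Write $M(x)=\max_jx_j$, and let $J(x)$ be the maximizing index. For a $d\times d$ correlation matrix $\Omega$, put
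$$\Omega_{[\varepsilon]}=(1-\varepsilon)\Omega+\varepsilon\mathbf 1\mathbf 1^{\mathsf T},\qquad Q(x;\Omega)=P\{M(Z)\ge x\},\quad Z\sim N(0,\Omega).$$
Let $\bar\Phi$ be the standard normal tail. Its hazard rate is increasing and lies between $x$ and $x+1/x$ for $x>0$. In particular, $e^{x^2/2}\bar\Phi(x)$ decreases. We use three further facts.

- **(N1)** $Q$ is nonincreasing in the off-diagonal entries of $\Omega$ (Slepian's inequality).
- **(N2)** $q(x)=\bar\Phi^{-1}\{Q(x;\Omega)\}$ is concave (Ehrhard [7]). By the union bound, $(x^2-2\log d)^{1/2}\le q(x)\le x$ for $x\ge\sqrt{2\log d}$. Hence all slopes of $q$ are at least one.
- **(N3)** $Q(x;\Omega)/\bar\Phi(x)$ is nondecreasing; see [3]. Indeed, after duplicate coordinates are deleted, the density of $M(Z)$ is the normal density times the nondecreasing function $\sum_jP\{Z_l-\Omega_{jl}Z_j\le(1-\Omega_{jl})x\text{ for all }l\}$.

By rank invariance, we take all null marginals to be uniform. For $\theta\in(0,1]$, define densities on $(0,1)$ by
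$$\lambda f_1(u)=\{1+e^{-a-\theta u}\}^{-1},\qquad \lambda f_1+(1-\lambda)f_2=1,$$
where $a$ normalizes $f_1$. Then
$$(\log f_1)'=\theta(1-\lambda)f_2,\qquad(\log f_2)'=-\theta\lambda f_1,\qquad|\log f_y|\le\theta. \tag{1}$$
For a null coordinate with values $U_1,\dots,U_n$ and statistic $T$, put $S=\sum_i\log f_{y_i}(U_i)$. Under the tilted law $d\tilde P=e^SdP$, let $\mu$ and $z^2$ be the mean and variance of $S$, and let $t(\theta)$ be the mean of $T$. By (1),
$$z^2=\tfrac1{12}n\theta^2\lambda(1-\lambda)\{1+O(\theta)\},\qquad\mu=\tfrac12z^2\{1+O(\theta)\}. \tag{2}$$
Finally, put $T^\circ=\mu+\theta\{T-t(\theta)\}/n$.

### 5.2. Proof of Theorem 1

We allow general $\lambda$, for later use. Let $C_b^{(y)}$ be the correlation matrix of $(X_j,1-X_j)_{j\in A_b\cap I}$ in population $y$. Reflection changes the sign of $T_j$, so this doubling turns two-sided maxima into one-sided ones. Put
$$\Omega_b=(1-\lambda)C_b^{(1)}+\lambda C_b^{(2)},\qquad\Omega_b^*=\lambda C_b^{(1)}+(1-\lambda)C_b^{(2)}. \tag{3}$$
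With $\varepsilon=(\log m/n)^{1/4}K^{-1/2}$, define
$$\Pi(\theta)=e^{z^2/2-\mu}\sum_bQ\bigl(z;(\Omega_b)_{[2\varepsilon]}\bigr),$$
and define $\Pi^*(\theta)$ in the same way from $\Omega_b^*$.

Both functions are continuous and lie between $B$ and $2m$ times $e^{z^2/2-\mu}\bar\Phi(z)$. Also $\log m\asymp\log B$. By (2), each therefore takes any fixed positive value at some $\theta\asymp(\log m/n)^{1/2}$.

For $\beta\in(0,1)$, choose such a $\theta_\beta$ with $\Pi^*(\theta_\beta)=-\log(1-\beta)$, and put $c_\beta=c(t(\theta_\beta))$. Lemma 1 below gives
$$P(c_\beta\le\hat c<c_{\beta'})\to1\qquad\text{for }\beta<\alpha<\beta'. \tag{4}$$
If $\lambda=\frac12$, then $\Pi=\Pi^*$, and Lemma 1 also gives $F(c_\beta)\to\beta$. Letting $\beta$ and $\beta'$ approach $\alpha$ proves Theorem 1. ∎

**Lemma 1.** *Assume (A1)–(A4) and $\lambda\to\lambda_0\in(0,1)$. Let $\theta\asymp(\log m/n)^{1/2}$ satisfy $\min\{\Pi(\theta),\Pi^*(\theta)\}=O(1)$, and put $t=t(\theta)$. Then*
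$$-\log\{1-F(c(t))\}\sim\Pi(\theta).$$
*If $\Pi^*(\theta)=-\log(1-\beta)$, then also $P^*(\max_j|T_j|\ge t)\to\beta$ in probability.*

*Proof.* The boundedness assumption, (2) and (A3) give
$$z^2\ge\{2-o(1)\}\log B\ge\{4-o(1)\}\log(2k). \tag{5}$$
By (A4), each of $\theta K\log(1/\theta)$, $\varepsilon K$ and $\theta/\varepsilon$ tends to zero.

For a permutation $g$, let $E_b(g)$ be the event that $|T_j|\ge t$ for some $j\in A_b\cap I$ after relabeling by $g$. Put $\pi_b(g)=P\{E_b(g)\}$. Form $\xi_i$ by applying $\log f_y$, with $y$ the new label, to each coordinate of the doubled block of observation $i$. These vectors have at most four laws.

Apply Lemma 2 with $x=2K$. The total error is $O(e^{-\mu}/n)$, which is negligible against $e^{z^2/2-\mu}\bar\Phi(z)\asymp e^{-\mu}/z$. Lemma 3 then gives
$$\pi_b(g)\sim e^{z^2/2-\mu}Q(z;\Omega_{[\varepsilon]})\sim e^{z^2/2-\mu}Q(z;\Omega_{[3\varepsilon]}),$$
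with $\Omega$ as defined there. This is uniform in $b$ and $g$, because Lemma 3 holds along arbitrary sequences.

By (1), applying $\log f_y$ changes each value of one minus a correlation by a factor $1+O(\theta)$. The two labels have total weights $1-\lambda$ and $\lambda$ in $\Omega$, up to the same factor. For the identity permutation, $1-\Omega$ therefore equals $1-\Omega_b$ entrywise up to factors $1+O(\theta)$.

Call $g$ typical if the fraction of population 1 in each new group is within $\theta$ of $\lambda$. This has probability $1-O\{1/(n\theta^2)\}\to1$. For typical $g$, the same comparison holds with $\Omega_b^*$. Since $\theta=o(\varepsilon)$, (N1) yields
$$\sum_b\pi_b(\mathrm{id})\sim\Pi(\theta),\qquad\sum_b\pi_b(g)\sim\Pi^*(\theta)\quad\text{for typical }g.$$
As $c(t)\le\pi_b(g)\le kc(t)$, we obtain $c(t)=O(1/B)$ and $\max_b\pi_b(g)\to0$. Independence of the blocks proves the first claim.

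For the second claim, note that $P^*(|T_j|\ge t)=c(t)$ for every $j$. The false hypotheses thus contribute $o(1)$ by (A2). Let $H$ be the permutation probability that no $E_b$ occurs. Then $EH\to1-\beta$. As in [12], take independent uniform permutations $G,G'$. We have
$$\sum_bP\{E_b(G)\cap E_b(G')\}=\sum_bE\{P^*(E_b)^2\}\le B\{kc(t)\}^2\to0 .$$
Hence $EH^2=E\prod_b\{1-\pi_b(G)-\pi_b(G')\}+o(1)\to(1-\beta)^2$. ∎

**Lemma 2.** *For a null coordinate, $s\in\mathbb R$ and $x\ge1$,*
$$P(S\ge s+\theta x,\ T^\circ<s)+P(T^\circ\ge s,\ S<s-\theta x)\le Ce^{-s-x}.$$

*Proof.* Under $\tilde P$, the $U_i$ are independent with densities $f_{y_i}$. Let $D$ be the empirical distribution function of sample 2 minus its $\tilde P$-expectation. By (1), the linear part of the Hoeffding decomposition of $\theta T/n$ is $S-\mu$. Thus $T^\circ-S=\theta\mathcal R$, where
$$\mathcal R=\frac{n_2}n\sum_{i:y_i=1}\Bigl\{D(U_i)-\int Df_1\Bigr\}.$$
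The Dvoretzky–Kiefer–Wolfowitz inequality [11] gives $\tilde P(\|D\|_\infty>\sqrt{x/n_2})\le2e^{-2x}$. Hoeffding's inequality, conditionally on sample 2, then gives $\tilde P(|\mathcal R|>x)\le4e^{-2x}$.

On either event in the lemma, $|\mathcal R|>x$ and $S\ge s-|\mathcal R|$. Each event therefore has $P$-probability at most $e^{-s}\tilde E(e^{|\mathcal R|};|\mathcal R|>x)\le Ce^{-s-x}$. ∎

Call a random vector $\xi$ *normalized* if its coordinates have a common law and $Ee^{\xi_j}=1$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent normalized vectors in $[-\theta,\theta]^d$, $d\ge2$, with at most four different laws. Let $\mu_i$ and $\sigma_i^2\ge c\theta^2$ be the mean and variance of $\xi_{i1}$ under the law tilted by $e^{\xi_{i1}}$. Put*
$$\mu=\sum\mu_i,\qquad z^2=\sum\sigma_i^2,\qquad\Omega=z^{-2}\sum\sigma_i^2\operatorname{Corr}(\xi_i).$$
*Suppose that $z\to\infty$, $\log d\le z^2/3$ and $K\ge\log(dn)$, and that $\theta K\log(1/\theta)$, $\varepsilon K$, $\theta/\varepsilon$ and $u$ tend to zero. Then*
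$$P\Bigl\{M\Bigl(\sum\xi_i\Bigr)\ge\mu+u\Bigr\}\sim e^{z^2/2-\mu}\,Q(z;\Omega_{[\varepsilon]}).$$

*Proof. Step 1: smoothing.* Fix $\eta\in(0,\frac14]$ and put $\varphi(x)=(1+e^{-x/\eta})^{-1}$. Constants in Steps 1–3 and in Lemmas 4 and 5 may depend on $\eta$. The function $\varphi'$ is log-concave, and $\log\varphi$ and $\log\varphi'$ are $\eta^{-1}$-Lipschitz. Also $\varphi(x)\le e^x$, and the first three derivatives of $\varphi$ are bounded in modulus by $C\varphi$.

Let $L$ have independent standard logistic coordinates. For a sum $S$ of independent normalized vectors, put $\mu_S=ES_1e^{S_1}$ and
$$h_S(u)=e^{\mu_S+u}\,\Psi\bigl(S+\theta L-(\mu_S+u)\mathbf 1\bigr),\qquad\Psi(V)=E\varphi\{M(V)\}.$$
Then $h_S\le Cd$.

Suppose $W$ is independent of $V$ and $E\exp\{\|W\|_\infty/(C\theta)\}\le Cd$. Jensen's inequality gives $Ee^{\|W\|_\infty/\eta}\to1$. Hence, uniformly in $V$,
$$\Psi(V+W)\sim\Psi(V). \tag{6}$$
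This applies to $\theta L$, to each $\xi_i$, and to Gaussian vectors with means and standard deviations $O(\theta)$.

We replace the $\xi_i$, one law after another, by
$$Y_i\sim N(-\tfrac12\sigma_i^2\mathbf 1,\Sigma_i),\qquad\Sigma_i=\sigma_i^2\operatorname{Corr}(\xi_i)_{[\varepsilon]}.$$
Before starting, we add two independent vectors for each law: a copy of $Y_i$, and a vector $Y_0\mathbf 1$ with $Y_0$ distributed as $Y_{i1}$. By (6), this changes $h$ by a factor $1+o(1)$.

*Step 2: one replacement.* Consider the $v$th replacement for a law that occurs $n_0$ times. Drop the index $i$, so that subscripts now denote coordinates. Put $\Gamma_{jl}=E(\xi_j-\xi_l)^2$ and $\Gamma^Y_{jl}=E(Y_j-Y_l)^2$. Then
$$\Gamma^Y=\{1+O(\varepsilon)\}\Gamma,\qquad\operatorname{Cov}(\xi)\preceq2\Sigma .$$

Call $V=S+\theta L-y\mathbf 1$ *admissible* if $S$ is a sum of independent normalized vectors that include $v$ copies of $Y$ and $n_0-v$ copies of $\xi$. Write $V=R+Z+\theta L$, where $Z\sim N(0,v\Sigma)$ is the centered sum of these copies of $Y$. Define
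$$P_j(x)=E[\varphi'(V_j)1\{J(V+x)=j\}\mid R],\qquad P_j=P_j(0),\qquad w_{jl}=-\partial_lP_j(0)\quad(l\ne j).$$
The weight $w_{jl}$ is the integral of $\varphi'(M)$ against the conditional density of $V$ over the face where coordinates $j$ and $l$ are both maximal. Thus $w_{jl}=w_{lj}\ge0$. Since $P_j(x)$ is invariant under shifts along $\mathbf 1$,
$$\ell_j(x):=x\cdot\nabla\log P_j(0)=\sum_{l\ne j}w_{jl}(x_j-x_l)/P_j .$$
With $\xi$ independent of $V$, put
$$\mathcal D(V)=E\sum_{j<l}w_{jl}\Gamma_{jl},\qquad\mathcal I(V)=E\sum_jP_j\ell_j(\xi)^2,\qquad\mathcal E(V,\xi)=\Psi(V+\xi)-\Psi(V+\xi_1\mathbf 1).$$

The formula for the weights gives $\mathcal D(V+\xi_1\mathbf 1)=\{1+O(\theta)\}\mathcal D(V)$. For an independent copy $\xi'$,
$$\mathcal E(V,\xi+\xi')=\mathcal E(V+\xi,\xi')+\mathcal E(V+\xi_1'\mathbf 1,\xi).$$
Applying Lemma 4 to all three terms yields
$$\mathcal D(V+\xi)=\mathcal D(V)+O\{\theta(\mathcal D+\mathcal I)\}. \tag{7}$$
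Here and below, error terms are summed over the admissible vectors involved.

Write the current sum as $S+\xi+Y_0\mathbf 1$. For $s\in[0,1]$, let $Y(s)$ be a normalized Gaussian vector with covariance $s\Sigma+(1-s)\sigma^2\mathbf 1\mathbf 1^{\mathsf T}$. Put
$$V_s=S+Y(s)+\theta L-y\mathbf 1,\qquad H(s)=(1-s)\Psi(V_s+\xi)+s\Psi(V_s+\xi_1\mathbf 1).$$
Gaussian interpolation, Lemma 4 and (7) give
$$H'(s)=-\mathcal E(V_s,\xi)+\frac{1+O(\varepsilon)}2\bigl\{(1-s)\mathcal D(V_s+\xi)+s\mathcal D(V_s+\xi_1\mathbf 1)\bigr\}=O(\varepsilon\mathcal D+\theta\mathcal I).$$
By Lemma 5 and (6), passing to $S+Y+\xi_1\mathbf 1$ therefore changes $h(u)$ by at most
$$C\Bigl\{\frac{\varepsilon K}{\sqrt{n_0v}}+\min\Bigl(\frac K{\sqrt{n_0v}},\frac{\theta K}v\Bigr)\Bigr\}h(u)+Ce^{-3K}. \tag{8}$$

It remains to replace $\xi_1\mathbf 1$ by $Y_0\mathbf 1$. We use the norm
$$\|h\|=\sup_ue^{-\gamma|u|}|h(u)|,\qquad\gamma=2z^{-2}\log d\le\tfrac23 .$$
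The functions before and after this replacement are convolutions of $g=h_{S+Y}$ with two centered laws of variance $\sigma^2$. One is Gaussian and the other is supported in $[-2\theta,2\theta]$. By Taylor's formula, the two functions differ in norm by at most $C\theta^3\|g'''\|$.

We always have $|g'''|\le Cg$. In addition, the common components of the $v$ copies of $Y$ show that $g$ is a nonnegative function convolved with $N(0,\tau^2)$, where $\tau^2=\varepsilon v\sigma^2$. Hence $|g'''|\le C\tau^{-3}\,g*N(0,\tau^2)$. Since $\gamma\tau\le\gamma\sqrt\varepsilon\,z\to0$, this second change has norm at most
$$C\theta^3\min\{1,(\varepsilon v\theta^2)^{-3/2}\}\|h\|. \tag{9}$$

*Step 3: summation.* Sum the coefficients in (8) and (9) over $v$ and over the laws, splitting the minimum in (8) at $v=\theta^2n_0$. The total is
$$O\{\varepsilon K+\theta K\log(1/\theta)+\theta/\varepsilon\}=o(1).$$
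The initial and final functions thus differ in norm by $o(\|h_{\rm final}\|)+O(n^{-2})$.

Abbreviate $Q(x;\Omega_{[\varepsilon]})$ to $Q(x)$. Fact (N2) gives $q(z)\ge z(1-\gamma)$. Using (N2) for $u\ge0$ and (N3) for $u<0$, we find
$$e^uQ(z+u/z)\le e^{\gamma|u|}Q(z)\qquad(u\in\mathbb R). \tag{10}$$
Fact (N3) also gives $Q(z+u/z)\ge e^{-2u}Q(z)$ for $0\le u\le1$. By (6),
$$h_{\rm final}(u)\sim e^{z^2/2+u}\,EQ\{z+(u+\eta L_1)/z\}$$
uniformly in $u$. Hence $\|h_{\rm final}\|\asymp e^{z^2/2}Q(z)\ge cn^{-1/2}$. Writing $M=M(\sum\xi_i)$, we conclude that for $|u|\le1$,
$$E\varphi(M-\mu-u)=e^{z^2/2-\mu}Q(z)\{1+O(|u|+\eta)+o(1)\},$$
where the constant in the $O$ term does not depend on $\eta$.

*Step 4: removal of the smoothing.* We have
$$\varphi(x-\sqrt\eta)-2e^{-1/\sqrt\eta}\varphi(x)\le1\{x\ge0\}\le\varphi(x+\sqrt\eta)/\varphi(\sqrt\eta).$$
Take expectations at $x=M-\mu-u$, pass to the limit, and let $\eta\downarrow0$. ∎

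**Lemma 4.** *For admissible $V$,*
$$\mathcal E(V,\xi)=\tfrac12\mathcal D(V)+O[\theta\{\mathcal D(V)+\mathcal I(V)\}].$$
*The same holds for $\mathcal E(V,\xi+\xi')$ with leading term $\mathcal D(V)$.*

*Proof.* Condition on $R$. Shifting the logistic variable $L_j$ shows that
$$\sum_{l\ne j}w_{jl}/P_j=\partial_j\log P_j(0)\le\theta^{-1}+\eta^{-1}\le2/\theta. \tag{11}$$
Fix $x$ with $\|x\|_\infty\le2\theta$, so that $|\ell_j(x)|\le8$. For $u\in[0,1]$, put $J_u=J(V+ux)$ and
$$a(u)=E\bigl[\varphi'\{M(V)\}(x_{J_u}-x_{J_0})\bigr],\qquad b_j(u)=E\bigl[\varphi'\{M(V)\}1\{J_u=j\}\bigr].$$
Since $0\le M(V)-V_{J_u}\le x_{J_u}-x_{J_0}\le4\theta$, we have $\sum_j|b_j(u)-P_j(ux)|\le Ca(u)$.

Marginals of log-concave functions are log-concave [14], so $P_j(\cdot)$ is log-concave. Therefore
$$P_j(ux)\le P_je^{u\ell_j(x)}\le P_j\{1+u\ell_j(x)+C\ell_j(x)^2\}.$$
The remainders $r_j=b_j(u)-P_j-uP_j\ell_j(x)$ sum to zero, by symmetry of the weights. Consequently
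$$\sum_j|r_j|=2\sum_j(r_j)_+\le C\Bigl\{\sum_jP_j\ell_j(x)^2+a(u)\Bigr\}.$$
Now $a(u)=u\sum_{j<l}w_{jl}(x_j-x_l)^2+\sum_jx_jr_j$, and so
$$a(u)=\{1+O(\theta)\}\,u\sum_{j<l}w_{jl}(x_j-x_l)^2+O\Bigl\{\theta\sum_jP_j\ell_j(x)^2\Bigr\}.$$

Finally, $M(V+x)-M(V)-x_{J_0}=\int_0^1(x_{J_u}-x_{J_0})\,du$, with a nonnegative integrand. Thus
$$E\varphi\{M(V+x)\}-E\varphi\{M(V)+x_{J_0}\}=\{1+O(\theta)\}\int_0^1a(u)\,du .$$
Average over $R$ and over $x=\xi$ or $x=\xi+\xi'$. The coordinates of $x$ have a common law, so $x_{J_0}$ may be replaced by $x_1$ on the left. ∎

**Lemma 5.** *For admissible $V=S+\theta L-y\mathbf 1$ and $1\le v\le n_0$,*
$$\mathcal I\le\frac{4\mathcal D}\theta,\qquad\mathcal I\le C\Bigl(\mathcal D+\frac{K\Psi}v\Bigr),\qquad\mathcal D\le\frac{CK\Psi}{\sqrt{n_0v}}+Ce^{-y-3K}.$$

*Proof.* The first bound follows from (11) and the Cauchy–Schwarz inequality.

For the second, condition on $R$ and fix $j$. Write $Z=A\zeta$, where $\zeta$ is standard normal and $Z_j=\sqrt v\sigma\zeta_1$. Let $\nu$ be the law tilted by $\varphi'(V_j)$, with normalizing constant $N_j$, and put $H_j=\log(N_j/P_j)$. Writing $J=J(V)$, a Gaussian shift gives
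$$A^{\mathsf T}\nabla\log P_j(0)=E_\nu\bigl\{\zeta-\sqrt v\sigma(\varphi''/\varphi')(V_j)\,e_1\bigm|J=j\bigr\}. \tag{12}$$
Under $\nu$, the vector $(\zeta_2,\zeta_3,\dots)$ is standard normal, and $E_\nu e^{t\zeta_1}\le\exp(t^2/2+|t|\sqrt v\sigma/\eta)$. The conditioning event has probability $e^{-H_j}$.

By Jensen's inequality, the part of (12) orthogonal to $e_1$ has squared length at most $2H_j$. Its first coordinate $\beta$ satisfies
$$0\le\beta=\frac{\sqrt v}{2\sigma}\sum_lw_{jl}\Gamma^Y_{jl}/P_j\le2\sqrt v\sigma/\eta+\sqrt{2H_j}.$$
Hence $\beta^2\le4\beta\sqrt v\sigma/\eta+2H_j$, and
$$P_j\,E_\xi\ell_j(\xi)^2\le C\sum_lw_{jl}\Gamma_{jl}+CP_jH_j/v .$$
Use $P_jH_j\le P_j\log d+N_j/d$, together with $E\sum_jP_j\le C\Psi$ and $EN_j\le C\Psi$. Summing over $j$ proves the second bound.

For the third, put $M=M(V)$ and $\pi_l=e^{V_l}/\sum_je^{V_j}$. Gaussian integration by parts gives
$$E\varphi'(M)\sum_l\pi_l(Z_J-Z_l)=vE\sum_{j<l}w_{jl}\Gamma^Y_{jl}+\frac v2E\varphi''(M)\sum_l\pi_l\Gamma^Y_{Jl}-\frac v2E\varphi'(M)\sum_{l,l'}\pi_l\pi_{l'}\Gamma^Y_{ll'} .$$
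Since $\Gamma_{ll'}\le2\Gamma_{Jl}+2\Gamma_{Jl'}$,
$$v\mathcal D\le CE\varphi(M)\sum_l\pi_l\bigl(|Z_J-Z_l|+v\Gamma_{Jl}\bigr). \tag{13}$$

Call a pair $(j,l)$ far if $n_0\Gamma_{jl}>C_1K$. On $\{J=j\}$ we have $\varphi(M)\pi_l\le e^{(V_j+V_l)/2}$. Any normalized $W$ satisfies
$$Ee^{(W_j+W_l)/2}=1-\tfrac12E(e^{W_j/2}-e^{W_l/2})^2\le1 .$$
For $W=\xi$ or $W=Y$, this is at most $e^{-c\Gamma_{jl}}$. Moreover, $Z_j-Z_l$ is independent of $Z_j+Z_l$. Each far pair therefore contributes at most $Ce^{-y}(1+n_0\Gamma_{jl})e^{-cn_0\Gamma_{jl}}$ to (13). For large $C_1$, the total is $O(e^{-y-3K})$.

For the other pairs, $v\Gamma_{jl}\le C_1Kv/n_0$. Under the tilt by $e^{V_j}$, the difference $Z_j-Z_l$ is $N(v\Gamma^Y_{jl}/2,v\Gamma^Y_{jl})$. For large $C_2$, therefore,
$$Ee^{V_j}\bigl(|Z_j-Z_l|-C_2K\sqrt{v/n_0}\bigr)_+\le Ce^{-y-5K}.$$
Summing over these pairs in (13) gives $v\mathcal D\le CK\sqrt{v/n_0}\,\Psi+Ce^{-y-3K}$. ∎

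### 5.3. Proof of Theorem 2

We find a threshold that the original labels exceed with high probability and that permuted labels rarely exceed. The change of measure is that of Gallager's random coding bound [8].

*Step 1: expansions.* Put $\rho=1/100$, $\gamma=1+\rho$ and $\omega=c_1\min(\log k,n^{3/4})/\log m$, with $c_1$ small. Take $\theta\asymp(\log m/n)^{1/2}$, so that $\theta\to0$. Here $f_1(u)=1+\tanh\{\theta(u-\frac12)/2\}$ and $f_2=2-f_1$.

Fix a block and a labeling $g$. Let $\chi_i=1$ if the label of observation $i$ matches its population, and $\chi_i=-1$ otherwise. Let $\mathcal U$ be the collection of latent variables. For one coordinate, write $f=f_{y_i}(U_i)$, with $y_i$ the label under $g$, and define
$$r_i=\{E(f^\gamma\mid\mathcal U)\}^{1/\gamma},\qquad\nu_i=\operatorname{Var}(f\mid\mathcal U),\qquad\Lambda=\sum_i\log r_i,\qquad\mathcal Z_g=Ee^\Lambda .$$
We have $\nu_i\asymp\omega\theta^2$ if the latent variable is active, and $\nu_i=0$ otherwise. By symmetry, $K_0=\frac n2E\nu_i$ depends on neither $i$ nor $g$. Also $K_0\asymp\min(\log k,n^{3/4})$, so
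$$\theta K_0\to\infty,\qquad K_0/\log n\to\infty .$$

Let $\bar f=E(f\mid\mathcal U)$. Taylor's formula gives
$$r_i=\bar f+\frac{\rho\nu_i}{2\bar f}+\frac{\rho(\rho-1)}6E\{(f-\bar f)^3\mid\mathcal U\}+O(\omega\theta^4).$$
On the active half, with midpoint $u_0$, we have $f_{y_i}(u)=1-\chi_i\theta/8\pm\theta(u-u_0)/2+O(\theta^3)$. Terms that are odd about $u_0$ integrate to zero, and $E\bar f=1$. Hence
$$\log\mathcal Z_g=\rho K_0\Bigl\{1+\frac\theta{8n}\sum_i\chi_i+O(\theta^2)\Bigr\}. \tag{14}$$

Define $\hat P$ by tilting $\mathcal U$ by $e^\Lambda/\mathcal Z_g$, and tilting the coordinate given $\mathcal U$ by $e^{\gamma(S-\Lambda)}$. The observations remain independent. The second derivative of $x\mapsto\log E(f^x\mid\mathcal U)$ is $\nu_i\{1+O(\theta)\}$ on $[0,2]$. Thus
$$\hat E(\log f\mid\mathcal U)-\log r_i=\tfrac12\gamma\nu_i\{1+O(\theta)\}. \tag{15}$$

*Step 2: parameters.* For the identity labeling, put $s=\hat ES$, $\Lambda_0=\hat E\Lambda$ and
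$$p=\frac{\mathcal Z_{\rm id}\,e^{-\Lambda_0}}{\theta\sqrt n},\qquad k'=\bigl\lceil\sqrt{K_0}\,e^{\gamma(s-\Lambda_0)}\bigr\rceil .$$
By (15), $s-\Lambda_0=\gamma K_0\{1+O(\theta)\}$.

We have $|\log r_i|\le\theta$, and $r_i=f$ on the inactive half. Therefore the $\hat P$-variance of $\Lambda$, under any labeling, is of order $n\theta^2$ with absolute constants. So is the relative entropy $\Lambda_0-\log\mathcal Z_{\rm id}$. By continuity, we can choose $\theta$ so that
$$\log(Bp)=\rho\theta K_0/32, \tag{16}$$
with the constants in $n\theta^2\asymp\log m$ independent of $c_1$. Small $c_1$ then ensures $k'\le k$ and $\omega\le1$. By (14),
$$k'e^{-s}=p\exp\{(\rho^2+o(1))K_0\}. \tag{17}$$

*Step 3: an upper bound for every labeling.* Given $\mathcal U$, the sums $S_1,\dots,S_{k'}$ are independent, with
$$P(S_j\ge y\mid\mathcal U)=e^{\gamma(\Lambda-y)}\hat E\bigl(e^{-\gamma(S-y)}1\{S\ge y\}\bigm|\mathcal U\bigr). \tag{18}$$
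At least $n/4$ latent variables are active, except with probability $e^{-cn}$ under either measure. In that case the conditional $\hat P$-variance of $S$ is of order $K_0$. By the Berry–Esseen theorem, unit intervals have conditional probability at most $C/\sqrt{K_0}$. The expectation in (18) then obeys the same bound.

Put $w=\Lambda-\Lambda_0+s-y$. Unit intervals for $\Lambda$ have $\hat P$-probability at most $C/(\theta\sqrt n)$, and $e^{-w}\min(1,e^{\gamma w})$ decays exponentially in $|w|$. Changing measure gives
$$P\bigl(\max_jS_j\ge y\bigr)\le CE\min(1,e^{\gamma w})+e^{-cn}\le Cp\,e^{s-y}\mathcal Z_g/\mathcal Z_{\rm id}+e^{-cn}. \tag{19}$$

*Step 4: a lower bound for the identity.* Let $\mathcal A$ be the event that at least $n/4$ latent variables are active, that $0\le\Lambda-\Lambda_0\le1$, and that
$$|\hat E(S-\Lambda\mid\mathcal U)-(s-\Lambda_0)|\le\sqrt{K_0}.$$
By the Berry–Esseen theorem, the second condition has $\hat P$-probability at least $c/(\theta\sqrt n)$, since the approximation error is $O(n^{-1/2})$. By (15) and Hoeffding's inequality, the third fails with probability at most $2e^{-cn/K_0}\le2e^{-cn^{1/4}}$. Hence $\hat P(\mathcal A)\ge c/(\theta\sqrt n)$ and $P(\mathcal A)\ge cp$.

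On $\mathcal A$, the conditional mean of $S$ is within $1+\sqrt{K_0}$ of $s$. The Berry–Esseen theorem, now with error $O(\theta/\sqrt{K_0})$, gives $\hat P(s\le S\le s+1\mid\mathcal U)\ge c/\sqrt{K_0}$. By (18), $k'P(S_j\ge s\mid\mathcal U)\ge c$ on $\mathcal A$. Therefore
$$P\bigl(\max_jS_j\ge s\bigr)\ge cp. \tag{20}$$

*Step 5: conclusion.* Put $x=2\rho^2K_0$, and choose $t$ so that $T\ge t$ is equivalent to $T^\circ\ge s-\theta x$. By (17), the errors in Lemma 2, summed over the $k'$ coordinates, are at most $pe^{-\rho^2K_0/2}$ for large $m$.

By (20), each block satisfies $\max_jT_j\ge t$ with probability at least $cp$. Since $Bp\to\infty$, some block does so with probability tending to one.

A uniform permutation satisfies $|\sum_i\chi_i|\le n^{3/4}$ with probability tending to one. For such $g$, use (19) with $y=s-2\theta x$, together with (14) and (16). The probability that some $T_j$, $j\le m$, reaches $t$ is at most
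$$C\exp\Bigl\{\rho\theta K_0\Bigl(\frac1{32}+4\rho-\frac18+o(1)\Bigr)\Bigr\}+Bpe^{-\rho^2K_0/2}+Be^{-cn}\to0 .$$
Reflection changes the signs of all $T_j$ and all $\chi_i$, so the same bound holds for $-T_j$. Thus $EP^*(\max_j|T_j|\ge t)\to0$, and Markov's inequality gives $P\{\hat c\ge c(t)\}\to1$. The FWER tends to one. ∎

### 5.4. Proof of Theorem 3

Take $\lambda\le\frac12$ without loss of generality. Put $r=\{\lambda/(1-\lambda)\}^{1/2}$, so that $\kappa=(1-r)/(1+r)$.

*Part (i).* By (3), each of $1-\Omega_b$ and $1-\Omega_b^*$ is entrywise at least $r^2$ times the other. By Lemma 6 below and (5), both $\Pi/\Pi^*$ and $\Pi^*/\Pi$ are bounded at $\theta_\beta$ by
$$\frac{(2k)^\kappa}{1-2^{-1/2}-o(1)}\le6.9\,k^\kappa .$$
Lemma 1 and (4), with $\beta$ and $\beta'$ close to $\alpha$, prove both claims.

*Part (ii).* In Example 2, put $v^2=(1-2\varepsilon)(1-\lambda)\{1-(1-\omega)^2\}$ and
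$$Q_v=P\bigl(vM_k+\sqrt{1-v^2}\,N\ge z\bigr).$$
Here $M_k$ is the maximum of $k$ independent standard normal variables and $N$ is another, independent of them. If the replacements occur in the smaller sample, $\Pi/\Pi^*$ is within a factor of two of $Q_v/Q_{rv}$. If they occur in the larger sample, the same holds for $\Pi^*/\Pi$.

Let $a=\sqrt{2\log k}$, and fix $c_0\in(0,1)$ with $1/(2-c_0)<1-\lambda_0$. Let $\theta$ range over the interval on which
$$(2-c_0)\log B\le n\theta^2\lambda(1-\lambda)/12\le4\log B .$$
Define $v\in(0,1)$ by $(1+r)v/(1+rv^2)=a/z$. Then $v^2\le a^2/z^2\le1/(2-c_0)+o(1)$. So $v$ corresponds to some $\omega\in(0,1)$ that depends continuously on $\theta$. Along this interval $\Pi^*$ passes from values tending to infinity to values tending to zero. For any fixed $\beta$, we can thus select $\theta$, and with it the model, so that $\Pi^*(\theta)=-\log(1-\beta)$.

Put $\zeta=a/\{(1+r)v\}$, $s^2=1-v^2$ and $s_r^2=1-r^2v^2$. Then $s$ is bounded away from zero, and
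$$z-va=\zeta s^2,\qquad z-rva=\zeta s_r^2 .$$
The median of $M_k$ is $a-O(a^{-1}\log a)$, so the normal hazard bound gives $Q_v\ge a^{-C}\bar\Phi(\zeta s)$. Also $P(M_k>a+x)\le e^{-ax}$ for $x\ge0$, and $\zeta rv\le a/2$. For large $k$, therefore,
$$Q_{rv}\le\bar\Phi(\zeta s_r)\,Ee^{3a(M_k-a)_+/4}\le4\bar\Phi(\zeta s_r).$$
Finally,
$$\bar\Phi(\zeta s)/\bar\Phi(\zeta s_r)\ge\exp\{\zeta^2v^2(1-r^2)/2\}=k^\kappa .$$
Hence $Q_v/Q_{rv}\ge k^\kappa(\log k)^{-C}$.

For the first version, place the replacements in the smaller sample and take $\beta=\alpha/2$. Lemma 1 gives the bound on $\Delta$ and shows that the FWER tends to one.

For the second, place them in the larger sample and take $\beta=(1+\alpha)/2$. Lemma 1 gives the bound on $\Delta$, so $F(\hat c)\to0$ in probability. With this model fixed, apply Lemma 1 at points where $\Pi$ takes prescribed constant values. This shows that $F\{c_{m,n}(\alpha-\delta)\}\to\alpha-\delta$, and the last assertion follows. ∎

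**Lemma 6.** *Let $\Omega,\Omega'$ be $d\times d$ correlation matrices with $1-\Omega'_{jl}\ge r^2(1-\Omega_{jl})$ for all $j,l$, where $0<r\le1$. For $z>a=\sqrt{2\log d}$,*
$$Q(z;\Omega)\le\frac{d^{(1-r)/(1+r)}}{1-a/z}\,Q(z;\Omega').$$

*Proof.* The case $r=1$ is (N1). For $r<1$, (N1) allows us to assume $\Omega'=\Omega_{[1-r^2]}$. The two maxima are then $M$ and $M'=rM+\sqrt{1-r^2}\,N$, with $N$ an independent standard normal variable.

Let $(x-w)/s$ be a supporting line at $z$ of the concave function $q$ in (N2). Since $q(a)\ge0$ and $q(z)\le z$, we have $1-a/z\le s\le1$ and $w\ge0$. The variable $M$ is stochastically larger than $N(w,s^2)$, and their tails agree at $z$.

If $s=1$, the lower bound in (N2) forces $w=0$. Then $Q(z;\Omega)=\bar\Phi(z)\le Q(z;\Omega')$.

If $s<1$, then $w^2/(1-s^2)\le a^2$. This is immediate when $x=w/(1-s^2)$ is below $a$, and otherwise follows from the lower bound in (N2) at $x$. Now $M'$ is stochastically larger than $N(rw,s_r^2)$, where $s_r^2=1-r^2(1-s^2)$. The ratio of the $N(w,s^2)$ density to the $N(rw,s_r^2)$ density is at most
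$$\frac{s_r}s\exp\Bigl\{\frac{(1-r)^2w^2}{2(1-r^2)(1-s^2)}\Bigr\}\le\frac1s\,d^{(1-r)/(1+r)} .$$
Integration over $[z,\infty)$ completes the proof. ∎

## References

1. Calian, V., Li, D. and Hsu, J. C. (2008). Partitioning to uncover conditions for permutation tests to control multiple testing error rates. *Biom. J.* **50** 756–766.
2. Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
3. Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** 47–70.
4. Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
5. Chung, E. and Romano, J. P. (2016). Multivariate and multiple permutation tests. *J. Econometrics* **193** 76–91.
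6. Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. *Ann. Statist.* **37** 332–358.
7. Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.
8. Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* **11** 3–18.
9. He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.
10. Huang, Y., Xu, H., Calian, V. and Hsu, J. C. (2006). To permute or not to permute. *Bioinformatics* **22** 2244–2248.
11. Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.
12. Meinshausen, N., Maathuis, M. H. and Bühlmann, P. (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* **39** 3369–3391.
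13. Pollard, K. S. and van der Laan, M. J. (2004). Choice of a null distribution in resampling-based multiple testing. *J. Statist. Plann. Inference* **125** 85–100.
14. Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.
15. Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *J. Amer. Statist. Assoc.* **85** 686–692.
16. Westfall, P. H. and Troendle, J. F. (2008). Multiple testing with minimal assumptions. *Biom. J.* **50** 745–755.
17. Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing.* Wiley, New York.
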